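# Sharp step-size limits for the fully cached gradient on convex non-separable objectives with linear outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu minimize non-separable objectives $F(Y(\theta))$ by evaluating the output gradient at a cache in which $b$ of the $N$ rows are refreshed per step. We determine the worst-case step-size limit for convergence in expectation of this method, up to absolute constants. We assume that $Y$ is linear with a nonsingular kernel, $F$ is convex and $L$-smooth, and batches are independent and uniform. Let $\Gamma$ be the norm of the kernel and $\Lambda$ its mini-batch analogue, which can be about $N/b$ times smaller. Exact row sampling allows steps of order $1/(L\Lambda)$. With the cache, the limit is $1/(L\sqrt{\Lambda\Gamma})$ for strongly convex quadratic losses. For general convex losses it is only $1/(L\Gamma)$, the step size of full-batch gradient descent. This last bound comes from an explicit coupled loss with condition number two, on which staleness drives all outputs away from the minimizer. On a two-column version of the example, with $b/N$ small, every fixed step size loses the factor $N/b$ that caching saves per step. A diagonal correction of the surrogate restores the step size of exact row sampling.

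## 1. Introduction

Many training losses depend jointly on the outputs of the whole dataset. They have the form
$$\mathcal L(\theta)=F(Y(\theta)),$$
where row $i$ of $Y(\theta)\in\mathbb R^{N\times d}$ is the output on sample $i$. Li and Wu [1] analyze two stochastic gradients for such losses. The ideal gradient $G$ back-propagates $b$ rows of $\nabla F(Y(\theta))$ and needs all $N$ current outputs. The cached gradient $H$ replaces them with stored outputs $\tilde Y$ and recomputes only $b$. We call the version in their experiments, which uses $\nabla F(\tilde Y)$, the *fully cached* gradient.

Caching reduces the number of output evaluations per step by a factor of order $N/b$. Whether this shortens training depends on the admissible step size. The local theory of [1, Section 4] requires in particular
$$\eta\le \frac{p^2\lambda^2}{32B_1^8B_3^2},\qquad p=\frac bN .$$
Here $\lambda$ bounds the tangent kernel from below, $B_1$ bounds the Frobenius norm of the Jacobian, and $B_3$ is the Lipschitz constant of the surrogate. The authors describe their conditions as potentially conservative and leave sharper batch-size dependence open. We know of no earlier lower bound for this method.

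Stored outputs also appear in SpecNet2 [2] and in memory banks [3, 4], where they are motivated by the slow drift of features. The closest quantitative theory concerns delayed gradients [5, 6]. Dividing the usual step size by a delay of one epoch suggests the full-batch step size, and for a fixed delay a quadratic already forces such a reduction. With independent batches, however, the ages of the cached rows are geometric. Geometric delays act in the mean like momentum [7], so the obstruction for fixed delays does not apply.

We show that quadratics indeed permit larger steps, and that a nonlinear effect of the coupling removes this gain. A gap between quadratic and general strongly convex objectives is known for the heavy-ball method [8, 9], through cycling examples. Our mechanism is different: it is a one-directional growth fed by the spread of the cached values. A square-root threshold of another kind is known for asynchronous coordinate descent [10].

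Let $K$ be the kernel of a linear parameterization, $\Gamma=\|K\|$, and $\Lambda\in[p\Gamma,\Gamma]$ the batch constant defined in (2.2). The results are as follows.

- For convex $L$-smooth losses, $H$ converges in expectation when $\eta\le1/(3L\Gamma)$. This is optimal up to an absolute constant, even when $F$ has condition number two and $\Gamma/\Lambda$ is of order $N/b$ (Theorem 3.4). The example also covers random reshuffling, which the experiments of [1] use.
- For every strongly convex quadratic loss, $H$ with independent batches converges in expectation when $\eta\le c/(L\sqrt{\Lambda\Gamma})$. Least squares shows that this order is optimal (Theorems 4.3 and 4.4).
- On one explicit instance with $b\le cN$, the cumulative expected gap of $H$ is at least of order $N/b$ times that of a suitably tuned $G$, whichever fixed step size $H$ uses (Corollary 5.1).

Section 2 defines the methods and gives elementary sufficient step sizes. Sections 3 and 4 treat the coupled example and quadratic losses. Section 5 compares costs, and Section 6 concludes. All proofs are in Appendix A.

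## 2. The cached stochastic gradient algorithm

### 2.1. Setup.

We vectorize the outputs and assume throughout that $N\ge2$ and
$$y=J\theta\in\mathbb R^{Nd},\qquad K=JJ^\top\succ0 .$$
The second condition is Assumption A5 of [1]. The loss $F$ is convex, has an $L$-Lipschitz gradient, and attains its minimum. After a translation, $y=0$ is a minimizer and $F(0)=0$. We write $f_k=F(y_k)$.

Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. An epoch is $1/p$ steps.

Unless stated otherwise, batches are independent uniform $b$-subsets of the samples. Let $P$ be the projection onto the rows of a batch. For any matrix $X$ of matching size,
$$\mathcal S(X):=\mathbb E[PXP]=(p-p_2)\operatorname{Diag}X+p_2X,\qquad p_2=\frac{b(b-1)}{N(N-1)}\le p^2,\tag{2.1}$$
where $\operatorname{Diag}$ keeps the $d\times d$ diagonal blocks. Define
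$$\Gamma=\|K\|,\qquad \Lambda=\|\mathcal S(K)\|/p .\tag{2.2}$$
The diagonal blocks of $\mathcal S(K)$ are $pK_{ii}$, and $p^2K\preceq\mathcal S(K)\preceq p\Gamma I$. Hence
$$\max\{\max_i\|K_{ii}\|,\ p\Gamma\}\le\Lambda\le\Gamma .\tag{2.3}$$

### 2.2. Ideal, cached and corrected updates.

Each method takes the step
$$\theta^+=\theta-\eta J^\top Ph .$$
The cache starts exact, so $\tilde y_0=y_0$. The methods differ in $h$ and in the refresh rule.

| Method | Output gradient $h$ | New cache $\tilde y^+$ |
|---|---|---|
| Ideal, $G$ | $\nabla F(y)$ | none |
| Fully cached, $H$ | $\nabla F(\tilde y)$ | $(I-P)\tilde y+Py^+$ |
| Corrected, $H_{\rm c}$ | $\nabla F(\tilde y)+2L(y-\tilde y)$ | $(I-P)\tilde y+Py$ |

The first two are the updates of [1, Section 5.1]. The third is included for comparison and also needs current outputs only on the batch. It uses the gradient of a separable quadratic majorant of $F$, in the spirit of SAGA and MISO [11, 12].

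**Proposition 2.1.** *If $G$ is run with $\eta\le1/(L\Lambda)$, or $H$ with $\eta\le1/(3L\Gamma)$, then*
$$p\sum_{k\ge0}\mathbb Ef_k\le\frac{\|\theta_0\|^2}{2\eta}.$$
*If $H_{\rm c}$ is run with $\eta\le1/(5L\Lambda)$, the same bound holds with $L\|y_0\|^2$ added on the right.*

The statement for $G$ is the standard expected-smoothness argument [13]. The question is whether the condition for $H$ can be relaxed toward the other two.

## 3. Divergence analysis for a strongly convex coupled loss

In this section we show that it cannot. Section 3.1 constructs the instance, and Section 3.2 states the estimates.

### 3.1. Notation and construction.

Take $d=1$, one shared parameter $u$, and one private parameter $v_i$ per sample:
$$y_i=u+v_i,\qquad K=I+\mathbf 1\mathbf 1^\top,\qquad \Gamma=N+1,\qquad\Lambda=b+1.\tag{3.1}$$
For $y\in\mathbb R^N$, denote the mean, standard deviation and root mean square by
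$$m=\frac1N\sum_iy_i,\qquad\sigma=\frac{\|y-m\mathbf 1\|}{\sqrt N},\qquad\rho=\frac{\|y\|}{\sqrt N}.$$
The loss is least squares plus a penalty for a standard deviation exceeding the mean:
$$F(y)=\tfrac12\|y\|^2+\tfrac12\operatorname{dist}(y,\mathcal C)^2,\qquad\mathcal C=\{y:\sigma(y)\le m(y)\}.\tag{3.2}$$
Initially $u=0$, and $v=y_0$ has $\lceil N/100\rceil$ entries equal to $-1$ and the rest zero. Since $\nabla F$ is positively homogeneous, multiplying the initial point by $\varepsilon>0$ multiplies the whole trajectory by $\varepsilon$. The initial gap can therefore be arbitrarily small.

We allow three sampling rules: independent batches, random reshuffling, and a fixed cyclic order. For the last two, assume that $b$ divides $N$. Each batch is viewed as $b$ consecutive *draws*.

For $\eta\le2/b$, set
$$n=\Big\lceil p^{-1}\big(48/(\eta N)\big)^{2/3}\Big\rceil,\qquad\delta=pn,\qquad a=\eta N\delta^{3/2}.$$
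The quantity inside the ceiling is at least one, so
$$48\le a\le144,\qquad \delta\le2\big(48/(\eta N)\big)^{2/3}.\tag{3.3}$$
Window $t\ge1$ consists of the steps $(t-1)n\le k<tn$ and contains $\delta N$ draws.

A draw in window $t$ has weight $2^{s-t}$ if the previous draw of the same row was in window $s$. The first draw of a row has weight zero. Let $R_t$ be the total weight in window $t$. The window is *good* if
$$R_t\le c_0/\eta,\qquad c_0=1/768 .$$
This property depends only on the batches.

### 3.2. Main lemmas and theorem.

The first lemma isolates a force shared by all samples.

**Lemma 3.1.** *The loss (3.2) is $1$-strongly convex and $2$-smooth, and*
$$\nabla F(y)=\chi(y)\,y-\phi(y)\mathbf 1,\qquad1\le\chi\le2,\qquad0\le\phi\le\rho/2 .$$
*If $|m|\le\rho/2$, then $\phi\ge\rho/4$.*

Informally, suppose that $u$ grows by a constant factor per window. Only a fraction of order $\delta$ of the cache is then of size $u$. The cache has $m\approx\delta u$ but $\rho\approx\sqrt\delta\,u$. The outward force $\phi$ therefore exceeds the average restoring force $\chi m$, and the growth continues. It can be interrupted only if recently written rows are read too often. The next two lemmas make this precise.

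**Lemma 3.2.** *There is an absolute $\delta_0>0$ with the following property. If $\delta\le\delta_0$, then, given all earlier windows, each window is good with probability at least $1-q$, where*
$$q=\min\{1/4,\ e^{-c_0/(2\eta)}\}.$$
*Under a fixed cyclic order every window is good.*

**Lemma 3.3.** *After decreasing $\delta_0$ if necessary, suppose that $\delta\le\delta_0$ and windows $1,\dots,T$ are good. Then the iterates of $H$ satisfy*
$$\min_i y_{i,k}\ge2^{\lfloor k/n\rfloor}\qquad(n\le k\le Tn).$$

**Theorem 3.4.** *There is an absolute constant $C_*$ such that the following holds for $H$ on the instance (3.1)–(3.2), under each of the three sampling rules. If*
$$C_*/N\le\eta\le2/b,$$
*then $n\le1/p$ and, for every $T\ge1$,*
$$\Pr\big(f_k\ge4^{\lfloor k/n\rfloor}f_0\ \text{ for all }n\le k\le Tn\big)\ge(1-q)^T .$$
*In particular, $\mathbb Ef_k\to\infty$ exponentially. Under a fixed cyclic order the event is certain.*

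The range of steps runs from a constant multiple of $1/(L\Gamma)$ to beyond $1/(L\Lambda)$. At its lower end, $q\le e^{-cN}$, so with high probability the growth lasts for exponentially many windows.

**Remark 3.5 (Relation to the confinement bound).** For KL exponent $1/2$, the theory of [1] bounds the probability of leaving a fixed parameter ball by $O(\sqrt{f_0})$. On the instance scaled by $\varepsilon$, we have $\sqrt{f_0}=O(\varepsilon)$, while the exit probability is at least $c\,\varepsilon^{0.42}$. Assumption A6 of [1] asks for a $C^1$ surrogate, and ours is only Lipschitz. Smoothing $F$ meets that requirement with the same constants. Hence no bound of this form, with a constant depending only on $N,b,\eta$ and the constants in their assumptions, extends to the steps of Theorem 3.4.

**Remark 3.6 (A fresh local term).** The framework of [1] allows cheap terms to be evaluated at the current outputs. Replace the first term of (3.2) by $\frac\mu2\|y\|^2$, evaluate its gradient at $y$, and cache only the penalty. If $0<\mu\le c(\eta N)^{-1/3}$, Lemma 3.3 remains true and $\mathbb Ef_k\to\infty$ for the steps of Theorem 3.4. At $\eta=C_*/N$, this allows an absolute condition number.

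## 4. The stability threshold for quadratic losses

We now show that no quadratic loss produces the instability of Section 3 at such small steps when $N/b$ is large. Batches are independent from here on.

### 4.1. Notation and assumptions.

Let
$$F(y)=\tfrac12y^\top Ay,\qquad 0\prec A\preceq LI .$$
The matrix $A$ may couple the samples arbitrarily and need not commute with $K$. Put
$$\omega=\sqrt{\Lambda\Gamma},\qquad[\xi]=\|\mathbb E\,\xi\xi^\top\|_{\rm F}^{1/2}$$
for a square-integrable random vector $\xi$.

Sampling noise enters twice: through $J^\top P$ in the parameter step, and through $PJ$ in the refresh. The Frobenius norm of the second moment controls both by the same constant $\omega$.

### 4.2. Main lemmas and theorems.

**Lemma 4.1.** *We have $\|\mathbb E\,\xi\zeta^\top\|_{\rm F}\le[\xi][\zeta]$ and $[\xi+\zeta]\le[\xi]+[\zeta]$. For a deterministic matrix $B$, we have $[B\xi]\le\|B\|[\xi]$. If $P$ is independent of $\xi$, then*
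$$[P\xi]^2\le p[\xi]^2,\quad[PJ\xi]^2\le2p\omega[\xi]^2,\quad[J^\top P\xi]^2\le2p\omega[\xi]^2,\quad[PKP\xi]^2\le p\omega^2[\xi]^2 .$$

The next lemma bounds the stationary second moments of a damped oscillator, uniformly in its frequencies.

**Lemma 4.2.** *Let $B$ be invertible. Let $M$ be obtained from $(B^\top B)^{1/2}$ by replacing each eigenvalue $s$ with $\min\{s,1\}$, and let $\Pi$ be the spectral projection of $B^\top B$ on $[1,\infty)$. Suppose that symmetric matrices $X,U$ and a matrix $W$ satisfy*
$$B^\top W+W^\top B=Q_1,\qquad2U-BW^\top-WB^\top=Q_2,\qquad W+UB-BX=Q_3 .\tag{4.1}$$
*Then*
$$\|U\|_{\rm F}+\|WM\|_{\rm F}+\|\Pi X\Pi\|_{\rm F}\lesssim\|Q_1\|_{\rm F}+\|Q_2\|_{\rm F}+\|Q_3M\|_{\rm F}.$$

**Theorem 4.3.** *There is an absolute $c>0$ such that, for every $K\succ0$, every $0\prec A\preceq LI$ and every batch size, the iterates of $H$ satisfy $\mathbb Ef_k\to0$ geometrically whenever*
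$$0<\eta\le\frac{c}{L\sqrt{\Lambda\Gamma}} .$$

By (2.3), the ratio $\Gamma/\Lambda$ lies in $[1,N/b]$. The next theorem shows sharpness across this range.

**Theorem 4.4.** *Let $d=1$, $b\le N/2$, and let $\ell$ be an integer with $1\le\ell\le N/b$. Let $\mathbf 1_\ell$ be the indicator of the first $\ell$ rows, and take*
$$F(y)=\tfrac12\|y\|^2,\qquad K=I+\mathbf 1_\ell\mathbf 1_\ell^\top .$$
*Then $L=1$, $\Gamma=\ell+1$ and $2\le\Lambda\le3$. If $\eta\ge23/\sqrt{\Lambda\Gamma}$ and $y_0$ does not vanish on the first $\ell$ rows, then $\mathbb Ef_k\not\to0$ under $H$.*

For $b>N/2$, the constants $\Lambda$ and $\Gamma$ are comparable, and least squares with $K=I$ already fails for $\eta\ge2$.

**Remark 4.5.** On the single model (3.1) with $b=1$ and $L=2$, three different scales appear. The methods $G$ and $H_{\rm c}$ allow steps of order $1$ for every convex loss. The method $H$ allows order $N^{-1/2}$ for all strongly convex quadratics, and only order $N^{-1}$ for all strongly convex losses.

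## 5. Computational cost

We compare the methods by the area under the normalized loss curve,
$$\mathcal A=\frac p{f_0}\sum_{k\ge0}\mathbb Ef_k .$$
This is a convergence time measured in epochs. For example, $\mathbb Ef_k=\varrho^kf_0$ gives $\mathcal A=p/(1-\varrho)$.

To cover steps above $2/b$, append a second output column $y_i'=\sqrt b\,v_i'$ to the instance of Section 3. Give it new parameters $v_i'$, the additional loss $\frac12\|y'\|^2$, and the initial value $y_0'=y_0$. The constants $L,\Gamma,\Lambda$ do not change.

**Corollary 5.1.** *On the two-column instance, $H$ has $\mathbb Ef_k\not\to0$ for every $\eta\ge C_*/N$. If $b\le cN$, then*
$$\mathcal A(H)\ge cN\qquad\text{for every }\eta>0 .$$
*With the largest steps allowed by Proposition 2.1,*
$$\mathcal A(H)\le6(N+1),\qquad\mathcal A(G)\le2(b+1),\qquad\mathcal A(H_{\rm c})\le10b+14 .$$

An epoch takes $N^2/b$ per-sample output evaluations for $G$, and $\Theta(N)$ for $H$ and $H_{\rm c}$. Multiplying by $\mathcal A$ gives $\Theta(N^2)$ for optimally tuned $H$, $O(N^2)$ for $G$, and $O(Nb)$ for $H_{\rm c}$.

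## 6. Conclusion

For convex losses and linear outputs, the step size of the fully cached gradient can be raised to the full-batch scale $1/(L\Gamma)$, and no further in the worst case. Quadratic losses allow a further factor $\sqrt{\Gamma/\Lambda}$. A linear stability analysis can therefore overestimate the safe step by a factor of order $\sqrt{N/b}$. The corrected surrogate shows that storing outputs does not by itself force this loss.

The lower bounds apply to any theory that includes linear models and the surrogate $\nabla F(\tilde Y)$. The upper bounds are proved only for linear models. The constant $C_*$ from our proof is very large, and we have not optimized it. For random batches we prove divergence in expectation and growth over finite horizons, but not almost sure divergence. We leave open the threshold for the variant that refreshes the batch rows before evaluating $\nabla F$.

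## Appendix A. Proofs and derivations

In one-step estimates, $\mathbb E_P$ is the expectation over the current batch, $\Delta$ is a one-step increment, and $e=y-\tilde y$. For $H$ we have
$$\mathbb E_P\|\tilde y^+\|^2=(1-p)\|\tilde y\|^2+\mathbb E_P\|Py^+\|^2.\tag{A.1}$$
In particular, $\mathbb E\|y_k\|^2\to0$ implies $\mathbb E\|\tilde y_k\|^2\to0$.

### A.1. Proof of Proposition 2.1.

Put $\tilde g=\nabla F(\tilde y)$. Convexity and smoothness [14, Theorem 2.1.5] give
$$\langle\tilde g,\tilde y\rangle\ge F(\tilde y)+\frac{\|\tilde g\|^2}{2L},\qquad\langle\tilde g,e\rangle\ge F(y)-F(\tilde y)-\frac L2\|e\|^2 .$$
Adding them,
$$\langle\tilde g,y\rangle\ge F(y)+\frac{\|\tilde g\|^2}{2L}-\frac L2\|e\|^2.\tag{A.2}$$
For all three methods,
$$\mathbb E_P\Delta\|\theta\|^2\le-2\eta p\langle h,y\rangle+\eta^2p\Lambda\|h\|^2.\tag{A.3}$$
In each case we find $V\ge0$ with $\mathbb E_P\Delta V\le-2\eta pF(y)$. Summation then proves the claim.

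For $G$, take $V=\|\theta\|^2$ and use (A.2) with $\tilde y=y$.

For $H$, we have $e^+=(I-P)(e-\eta KPh)$. The matrix $\mathbb E[(I-P)KP]=pK-\mathcal S(K)$ is a difference of positive semidefinite matrices of norm at most $p\Gamma$. Its norm is therefore at most $p\Gamma$, and
$$\mathbb E_P\Delta\|e\|^2\le-p\|e\|^2+2\eta p\Gamma\|e\|\|h\|+\eta^2p\Gamma^2\|h\|^2\le-\frac p2\|e\|^2+3\eta^2p\Gamma^2\|h\|^2 .$$
With $V=\|\theta\|^2+2\eta L\|e\|^2$, this gives
$$\mathbb E_P\Delta V\le-2\eta pF(y)-\frac{\eta p}L\big(1-\eta L\Lambda-6\eta^2L^2\Gamma^2\big)\|h\|^2 .\tag{A.4}$$
The bracket is nonnegative for $\eta L\Gamma\le1/3$. Note that (A.4) holds for an arbitrary cache.

For $H_{\rm c}$, take $V=\|\theta\|^2+2\eta L\|\tilde y\|^2$. We have
$$2\langle e,y\rangle=\|y\|^2-\|\tilde y\|^2+\|e\|^2,\qquad\mathbb E_P\Delta\|\tilde y\|^2=p(\|y\|^2-\|\tilde y\|^2),$$
and $\|h\|^2\le5(\|\tilde g\|^2+L^2\|e\|^2)$. Then (A.2) and (A.3) give
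$$\mathbb E_P\Delta V\le-2\eta pF(y)-\frac{\eta p}L(1-5\eta L\Lambda)\big(\|\tilde g\|^2+L^2\|e\|^2\big).\qquad\square$$

### A.2. Proof of Lemma 3.1.

In the orthogonal coordinates $(\sqrt N\,m,\ y-m\mathbf 1)$, the set $\mathcal C$ is the second-order cone. Half the squared distance to a closed convex set is convex and $1$-smooth, and its gradient is the projection residual. This gives the curvature bounds.

The residual is $0$ if $m\ge\sigma$ and $y$ if $m\le-\sigma$. If $|m|<\sigma$, it equals
$$\frac{\sigma-m}2\Big(\frac{y-m\mathbf 1}\sigma-\mathbf 1\Big)=\frac{\sigma-m}{2\sigma}\,y-\frac{\sigma^2-m^2}{2\sigma}\,\mathbf 1 .$$
This proves the representation and its bounds. If $0<\rho$ and $|m|\le\rho/2$, then $|m|<\sigma\le\rho$ and $\phi=(\rho^2-2m^2)/(2\sigma)\ge\rho/4$. $\square$

### A.3. Proof of Lemma 3.2.

Consider a draw in window $t$ and condition on all earlier draws. For $j\ge0$, let $I_j$ be the set of rows drawn since the start of window $\max\{1,t-j\}$. We claim that the draw lies in $I_j$ with probability at most $(j+1)\delta$. We may assume $(j+1)\delta<1$.

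Under a cyclic order, two draws of the same row are at least $N$ draws apart, so the probability is zero.

Under the other two rules, the draw is uniform outside a set $Z$, consisting of the rows already drawn in the current batch or epoch. Both $I_j$ and $Z$ record the draws since some time, so one contains the other. The probability is thus zero or
$$\frac{|I_j|-|Z|}{N-|Z|}\le\frac{|I_j|}N\le(j+1)\delta .$$

Each weight lies in $[0,1]$ and has conditional mean at most $\sum_{j\ge0}2^{-j}(j+1)\delta=4\delta$. Given the earlier windows, the mean of $R_t$ is therefore at most
$$4\delta^2N=4a\sqrt\delta/\eta\le c_0/(4\eta)$$
when $\delta_0$ is small. Markov's inequality bounds the failure probability by $1/4$.

Next, $e^x\le1+2x$ on $[0,1]$. Successive conditioning bounds the conditional mean of $e^{R_t}$ by $e^{8\delta^2N}\le e^{c_0/(2\eta)}$. This gives the second bound on the failure probability. For a cyclic order, $R_t$ is deterministic and hence at most $c_0/(4\eta)$. $\square$

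### A.4. Proof of Lemma 3.3.

A draw of row $i$ adds the amount $-\eta h_i=\eta\phi-\eta\chi\tilde y_i$ to both $u$ and $v_i$. Here $\phi$ and $\chi$ are evaluated at the cache at the start of the step. We split this amount as follows.

- On the first draw of row $i$, we have $\tilde y_i\in\{-1,0\}$. Call the whole amount a *push*.
- On later draws, call $\eta\phi$ the push and $-\eta\chi\tilde y_i$ the *error*.

Every push lies in $[\eta\phi,\eta(\phi+2)]$. Let $D_k$ be the sum of the pushes before step $k$, and $\mathcal E_k$ the sum of the absolute errors. Then
$$D_k-1-2\mathcal E_k\le y_{i,k}\le2D_k+2\mathcal E_k .$$
Set
$$M_k=\max\{D_k,1/(4\sqrt\delta)\},\qquad x_t=M_{tn},\qquad x_{-1}=x_0 .$$
These sequences are nondecreasing, and $M_k\ge4$ for small $\delta_0$. Whenever $\mathcal E_k\le M_k/8$, it follows that
$$\|y_k\|_\infty\le3M_k,\qquad\text{and}\qquad\min_iy_{i,k}\ge M_k/2\ \text{ if }M_k=D_k.\tag{A.5}$$
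Since $N\ge1/\delta$, we may also assume that $\pi:=\lceil N/100\rceil/N\le1/64$.

Let $C_1=e^{2160}$. We prove by induction on $t=1,\dots,T$ that
$$\text{(i) }\ \mathcal E_k\le M_k/8\ \text{ for }k\le tn,\qquad\text{(ii) }\ x_t\le C_1x_{t-1},\qquad\text{(iii) }\ D_{tn}\ge4x_{t-2}.$$
Assume these statements for all earlier windows, and note that $\mathcal E_0=0$.

*Step 1: the errors.* Let $k$ be a step of window $t$, and assume (i) up to time $k$. By (iii) and monotonicity, $x_s\le4\cdot2^{s-t}x_{t-1}$ for $1\le s<t$. By (A.5), any value written to the cache in window $s\le t$, before step $k$, has modulus at most
$$12\cdot2^{s-t}M_k.\tag{A.6}$$
A draw in window $t'$ that reads such a value has weight $2^{s-t'}$. Since $\chi\le2$,
$$\mathcal E_{k+1}\le24\eta M_k\sum_{t'\le t}2^{t'-t}R_{t'}\le48c_0M_k=M_k/16.\tag{A.7}$$
Induction on $k$ proves (i).

*Step 2: an upper bound on the growth.* Each window writes $\delta N$ values. By (A.6) and $\delta M_k^2\ge1/16$, the cache at step $k$ satisfies
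$$|m|\le\pi+24\delta M_k,\qquad\rho^2\le\pi+192\delta M_k^2\le196\,\delta M_k^2.\tag{A.8}$$
The pushes of step $k$ therefore total at most
$$\eta b(\rho/2+2)\le15\eta b\sqrt\delta\,M_k=15aM_k/n .$$
Thus $M_{k+1}\le(1+15a/n)M_k$, and (ii) follows from $a\le144$.

*Step 3: a lower bound on the spread.* We claim that throughout window $t$ the cache satisfies
$$\rho\ge\sqrt\delta\,x_{t-2}/3\ge1/12.\tag{A.9}$$
For $t\le2$, the middle term equals $1/12$. At most $2\delta N$ initial entries have been overwritten, so $\rho^2\ge1/100-2\delta\ge1/144$.

Now let $t\ge3$. Statement (iii) for the first window gives $M_j=D_j$ for all $j\ge n$. By (A.5), each of the $\delta N$ values written in window $t-1$ is at least $x_{t-2}/2$. The number of these overwritten by the end of window $t$ is at most
$$R_{t-1}+2R_t\le3c_0/\eta=3c_0N\delta^{3/2}/a\le\delta N/2 .$$
Hence $\rho^2\ge\delta x_{t-2}^2/8$, which proves (A.9).

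*Step 4: the push.* By (ii), $M_k\le C_1^2x_{t-2}$ throughout window $t$. Combining (A.8) and (A.9), for small $\delta_0$,
$$|m|\le\rho/4+72C_1^2\sqrt\delta\,\rho\le\rho/2 .$$
Lemma 3.1 gives $\phi\ge\sqrt\delta\,x_{t-2}/12$. The $\delta N$ pushes of the window therefore sum to at least $ax_{t-2}/12\ge4x_{t-2}$. This is (iii).

Finally, (iii) gives $x_t\ge2^tx_0\ge2^{t+2}$. For $n\le k\le Tn$ we have $M_k=D_k\ge x_{\lfloor k/n\rfloor}$, and (A.5) completes the proof. $\square$

### A.5. Proof of Theorem 3.4.

By (3.3), a sufficiently large $C_*$ ensures $\delta\le\min\{\delta_0,1\}$. By Lemma 3.2, the first $T$ windows are good with probability at least $(1-q)^T$, and surely for a cyclic order.

On that event, Lemma 3.3 gives $f_k\ge\|y_k\|^2/2\ge4^{\lfloor k/n\rfloor}N/2$, while $f_0\le\|y_0\|^2\le N/2$. Taking $T=\lceil k/n\rceil$ yields
$$\mathbb Ef_k\ge\tfrac34\,3^{\lfloor k/n\rfloor}f_0\qquad(k\ge n).\qquad\square$$

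### A.6. Derivations for Remarks 3.5 and 3.6.

For Remark 3.5, scale the initial point by $\varepsilon\in(0,1)$ and let $T=\lceil\log_2(2/\varepsilon)\rceil$. With probability at least $(3/4)^T\ge c\,\varepsilon^{0.42}$, every output has increased by at least $2$ at step $Tn$. The rows of $J$ have norm $\sqrt2$, so $\|\theta_{Tn}-\theta_0\|\ge\sqrt2$. The iterate has therefore left the unit ball around $\theta_0$.

Convolve $F$ with a smooth probability density supported in a ball of radius $\tau$. The result is $C^\infty$, $1$-strongly convex and $2$-smooth, and its gradient differs from $\nabla F$ by at most $2\tau$. On a bounded domain it satisfies A1–A6 and the KL inequality of [1], with constants uniform for small $\tau$. As $\tau\to0$, the initial gap and the first $Tn$ iterates converge to the original ones, for each of the finitely many batch sequences. The exit bound therefore persists.

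For Remark 3.6, the surrogate is
$$h=\mu y+(\chi-1)\tilde y-\phi\mathbf 1 .$$
The proof of Lemma 3.3 used only that the coefficient of $\tilde y$ lies in $[0,2]$. Count $-\eta\mu y_i$ as an additional error on every draw. The bound (A.6) also applies to the current outputs at the steps of window $s$ up to step $k$. The right side of (A.7) thus increases by at most
$$24\eta\mu\delta NM_k=24a\mu\delta^{-1/2}M_k .$$
This is at most $M_k/16$ when $\mu\le c(\eta N)^{-1/3}$. Statement (i) still holds, and Steps 2–4 are unchanged. Since the loss is at least $\mu\|y\|^2/2$, its expectation diverges as in Section A.5. $\square$

### A.7. Proof of Lemma 4.1.

Let $(\xi',\zeta')$ be an independent copy of $(\xi,\zeta)$. Cauchy–Schwarz gives
$$\|\mathbb E\,\xi\zeta^\top\|_{\rm F}^2=\mathbb E\langle\xi,\xi'\rangle\langle\zeta,\zeta'\rangle\le[\xi]^2[\zeta]^2 .$$
The triangle inequality follows by expanding $\mathbb E(\xi+\zeta)(\xi+\zeta)^\top$. The bound for $B\xi$ follows from $\|BXB^\top\|_{\rm F}\le\|B\|^2\|X\|_{\rm F}$.

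The map $\mathcal S$ multiplies diagonal blocks by $p$ and the other blocks by $p_2\le p^2$. This proves the bound for $P\xi$.

Let $J_i$ be the block row of $J$ for sample $i$. By (2.3),
$$\sum_i\|J_iXJ_i^\top\|_{\rm F}^2\le\Lambda\|JX\|_{\rm F}^2\le\omega^2\|X\|_{\rm F}^2 .$$
Since $p\Gamma\le\omega$, we obtain
$$\|\mathcal S(JXJ^\top)\|_{\rm F}^2\le(p^2\omega^2+p^4\Gamma^2)\|X\|_{\rm F}^2\le2p^2\omega^2\|X\|_{\rm F}^2 .$$
This proves the bound for $PJ\xi$. The adjoint map $X\mapsto J^\top\mathcal S(X)J$ has the same norm, which proves the bound for $J^\top P\xi$.

Finally, for symmetric $X$ and $X'$,
$$\big\langle X',\mathbb E[PKPXPKP]\big\rangle=\mathbb E\big\langle J^\top PX'PJ,\ J^\top PXPJ\big\rangle,$$
and
$$\mathbb E\|J^\top PXPJ\|_{\rm F}^2\le\Gamma\,\mathbb E\|J^\top PX\|_{\rm F}^2=\Gamma\operatorname{tr}(X\mathcal S(K)X)\le p\omega^2\|X\|_{\rm F}^2 .$$
Cauchy–Schwarz gives the bound for $PKP\xi$. $\square$

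### A.8. Proof of Lemma 4.2.

In bases of singular vectors, $B=\operatorname{diag}(s_j)$ with $s_j>0$. Fix indices $j,l$, possibly equal, with $s:=s_j\ge t:=s_l$. Equations (4.1) read
$$\begin{aligned}
sW_{jl}+tW_{lj}&=\nu_1,&2U_{jl}-sW_{lj}-tW_{jl}&=\nu_2,\\
W_{jl}+tU_{jl}-sX_{jl}&=\nu_3,&W_{lj}+sU_{jl}-tX_{jl}&=\nu_4 .
\end{aligned}$$
Here $\nu_1,\nu_2,\nu_3$ are the $(j,l)$ entries of $Q_1,Q_2,Q_3$, and $\nu_4=(Q_3)_{lj}$. Put
$$\nu=|\nu_1|+|\nu_2|+\min\{t,1\}|\nu_3|+\min\{s,1\}|\nu_4|,$$
and $\bar s=\max\{s,1\}$, $S=s^2+t^2$, $D=s^2-t^2$.

Eliminating $X_{jl}$ from the last two equations gives
$$sW_{lj}-tW_{jl}=\nu_5-DU_{jl},\qquad\nu_5:=s\nu_4-t\nu_3,\qquad|\nu_5|\le\bar s\nu .$$
The second equation gives $sW_{lj}+tW_{jl}=2U_{jl}-\nu_2$. Substituting both into the first equation, multiplied by $2st$, yields
$$(2S+D^2)U_{jl}=2st\,\nu_1+S\nu_2+D\nu_5 .$$
The right side has modulus at most $(S+\bar sD)\nu$. Using $2S+D^2\ge2\bar sD$ and $S\le2s^2$, we get
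$$|U_{jl}|\le\nu,\qquad D|U_{jl}|\le2\bar s\nu .$$
Hence $2s|W_{lj}|\le6\bar s\nu$, that is, $\min\{s,1\}|W_{lj}|\le3\nu$. The first equation then gives $\min\{t,1\}|W_{jl}|\le4\nu$. If $t\ge1$, the third gives $|X_{jl}|\le6\nu$. Squaring and summing over $j,l$ proves the lemma. $\square$

### A.9. Proof of Theorem 4.3.

*Step 1: reduction to a stationary second moment.* The outputs depend on $J$ only through $K$, so we may take $J=K^{1/2}$. The second moment of $(\theta,\tilde y)$ evolves by a linear map on symmetric matrices that preserves the positive semidefinite cone. Its spectral radius $\varrho(\eta)$ is continuous in $\eta$.

For small $\eta>0$, (A.4) and (A.1) show that second moments tend to zero from every initial state. Thus $\varrho(\eta)<1$ there. By continuity, it suffices to show that $\varrho(\eta)=1$ forces $\eta L\omega\ge c'$ for an absolute $c'>0$.

Suppose that $\varrho(\eta)=1$. Replacing $K$ by $\eta LK$ and $A$ by $A/L$, we may assume $\eta=L=1$. We may also assume $\omega\le1$, so $\Lambda\le\omega\le1$.

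A linear map preserving a closed, convex, pointed cone with nonempty interior has an eigenvector in that cone for its spectral radius [15, Chapter 1]. There is therefore a nonzero random state $(\theta,\tilde y)$, independent of $P$, whose second moment is unchanged by one step.

*Step 2: the moment equations.* Put
$$z=A^{1/2}\tilde y,\qquad B=A^{1/2}J,\qquad R=A^{1/2}\mathcal S(K)A^{1/2}/p .$$
Then $h=A^{1/2}z$ and $\|R\|\le\omega$. The increments are
$$\Delta\theta=-J^\top Ph,\qquad\Delta z=A^{1/2}(Pe-PKPh),$$
with means
$$\mathbb E_P\Delta\theta=-pB^\top z,\qquad\mathbb E_P\Delta z=p(B\theta-z-Rz).$$
Let $X=\mathbb E\theta\theta^\top$, $U=\mathbb Ezz^\top$ and $W=\mathbb Ez\theta^\top$. Stationarity of these three matrices is exactly (4.1), with
$$Q_1=\frac{\mathbb E\Delta\theta\Delta\theta^\top}p,\qquad Q_2=\frac{\mathbb E\Delta z\Delta z^\top}p-RU-UR,\qquad Q_3=\frac{\mathbb E\Delta z\Delta\theta^\top}p-RW .$$

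If $U=0$, then $\tilde y=0$ and $\tilde y^+=PJ\theta=0$ almost surely, which forces $\theta=0$. So $U\ne0$, and we can scale the state to make
$$\|U\|_{\rm F}+\|WM\|_{\rm F}+\|\Pi X\Pi\|_{\rm F}=1 .$$
Then $[z]$, $[h]$ and $[\Pi\theta]$ are at most $1$. Lemma 4.1 gives
$$[\Delta\theta]\lesssim\sqrt{p\omega},\qquad[\Delta z]\le[Pe]+\sqrt p\,\omega .$$
Lemma 4.2 now yields
$$1\lesssim\omega+\frac{[\Delta\theta]^2+[\Delta z]^2}p\lesssim\omega+\frac{[Pe]^2}p.\tag{A.10}$$

*Step 3: the sampled cache error.* Set $w=\tilde y-J(I-\Pi)\theta$, so that $e=J\Pi\theta-w$. The refresh rule gives
$$w^+=(I-P)w+r,\qquad r=PJ\Pi\theta-PKPh-J(I-\Pi)\Delta\theta .$$
The mean of the remainder is
$$\bar r:=\mathbb E_Pr=pJ\Pi\theta-\mathcal S(K)h+pJ(I-\Pi)B^\top z .$$
Let $P'$ be a copy of $P$ independent of everything else; it commutes with $P$. We have $\|(I-\Pi)B^\top\|\le1$ and $\|\mathcal S(K)\|\le p\omega$. Applying Lemma 4.1 term by term gives
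$$[P'r]\lesssim p\sqrt\omega,\qquad[P'\bar r]\lesssim p\sqrt{p\omega}.$$

Let $\xi=P'w$, so $[\xi]=[Pw]$. By stationarity, $(I-P)\xi+P'r$ has the same second moment as $\xi$. The map
$$Z\mapsto Z-\mathbb E[(I-P)Z(I-P)]$$
multiplies every block by a number at least $p$. Expanding the second moment and using Lemma 4.1,
$$p[\xi]^2\le2[\xi][P'\bar r]+2[P\xi][P'r]+[P'r]^2\lesssim p\sqrt{p\omega}\,[\xi]+p^2\omega .$$
Hence $[\xi]\lesssim\sqrt{p\omega}$, and
$$[Pe]\le[PJ\Pi\theta]+[Pw]\lesssim\sqrt{p\omega}.$$
Inserting this into (A.10) gives $1\lesssim\omega$, as required. $\square$

### A.10. Proof of Theorem 4.4.

Formula (2.1) gives $\Lambda=2+(\ell-1)p_2/p\in[2,3]$. The first $\ell$ rows obey a closed recursion, so we restrict all vectors and matrices to them. Write $\hat K=\eta(I+\mathbf 1\mathbf 1^\top)$. Then
$$y^+=y-\hat KP\tilde y,\qquad\tilde y^+=\tilde y+P(y^+-\tilde y).$$

Since $\hat K$ has constant diagonal, $\mathcal S(\hat K)$ commutes with it. Also $\|\mathcal S(\hat K)\|\le3\eta p$. Using convexity for the second line,
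$$\begin{aligned}
\mathbb E_P\Delta\|y\|^2&=-2p\langle y,\hat K\tilde y\rangle+\langle\tilde y,\mathcal S(\hat K^2)\tilde y\rangle,\\
\mathbb E_P\Delta\langle\tilde y,\hat K\tilde y\rangle&\ge2p\langle y,\hat K\tilde y\rangle-2p(1+3\eta)\langle\tilde y,\hat K\tilde y\rangle .
\end{aligned}$$
Moreover, $\Delta\|\tilde y\|^2=\|Py^+\|^2-\|P\tilde y\|^2$, and
$$\Delta\langle y,\tilde y\rangle\le-\langle\hat KP\tilde y,\tilde y\rangle+\tfrac32\|Py^+\|^2+\tfrac12\|P\tilde y\|^2 .$$
Consequently
$$\mathbb E_P\Delta\big(3\|\tilde y\|^2-2\langle y,\tilde y\rangle\big)\ge2p\langle\tilde y,\hat K\tilde y\rangle-4p\|\tilde y\|^2 .$$

Define
$$V=\|y\|^2+\langle\tilde y,\hat K\tilde y\rangle+(1+3\eta)\big(3\|\tilde y\|^2-2\langle y,\tilde y\rangle\big).$$
The diagonal entries of $\hat K^2$ equal $\eta^2(\ell+3)$, and $p-p_2\ge p/2$. Adding the three estimates gives
$$\mathbb E_P\Delta V\ge p\Big(\tfrac12\eta^2(\ell+3)-4-12\eta\Big)\|\tilde y\|^2 .$$
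Put $x=\eta\sqrt{\ell+3}$. The hypothesis gives $x\ge13$, and $\eta\le x/2$. The bracket is thus at least $x^2/2-4-6x>0$.

It follows that $\mathbb EV_k\ge V_0$, and $V_0>0$ because $\tilde y_0=y_0\neq0$. If $\mathbb Ef_k\to0$, then (A.1) would give $\mathbb EV_k\to0$, a contradiction. $\square$

### A.11. Proof of Corollary 5.1.

The squared norms of the initial parameter and of the initial two-column output are each at most $2f_0$. The upper bounds therefore follow from Proposition 2.1.

The cache of the second column is always exact, and a draw multiplies $y_i'$ by $1-\eta b$. Its loss cannot decrease if $\eta\ge2/b$. Together with Theorem 3.4, this gives $\mathbb Ef_k\not\to0$, and hence $\mathcal A=\infty$, for all $\eta\ge C_*/N$.

Now let $\eta<C_*/N$ and $b\le N/(8C_*)$. Then $\eta(b+1)\le1/4$, and in particular $\eta\le1/8$. We work with the first column and may assume that
$$\Sigma:=p\sum_k\mathbb E\|y_k\|^2<\infty .$$
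Since $\|PKP\|=b+1$ and $\|h\|\le2\|\tilde y\|$, we have
$$\mathbb E_P\|Py^+\|^2\le2p\|y\|^2+\tfrac p2\|\tilde y\|^2 .$$
Summing (A.1) gives
$$p\sum_k\mathbb E\|\tilde y_k\|^2\le2\|y_0\|^2+4\Sigma .$$

Let $w=y-m(y)\mathbf 1$. Its increment is the centered version of $-\eta Ph$, so
$$\mathbb E_P\Delta\|w\|^2\ge-2\eta p\|w\|\|h\|\ge-2\eta p\big(\|y\|^2+\|\tilde y\|^2\big).$$
Since $\mathbb E\|w_k\|^2\to0$, summation yields
$$\tfrac{63}{64}\|y_0\|^2\le\|w_0\|^2\le10\eta\Sigma+4\eta\|y_0\|^2 .$$
Thus $\Sigma\ge c\|y_0\|^2/\eta$. Finally, $f_k\ge\|y_k\|^2/2$ and $f_0\le\frac32\|y_0\|^2$, so $\mathcal A\ge c/(3\eta)\ge cN/(3C_*)$. $\square$
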